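\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{propos}{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\lmp}{\lambda_{MP}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title{Capacity of electron-based communication over bacterial cables: sharp bounds on the optimal signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bacterial cable that relays electrons can be modeled as a finite queue whose ability to accept electrons, the \emph{clogging state}, is non-increasing in its content. For this channel, with causal channel state information (CSI) at both ends, Michelusi and Mitra proved that the optimal mean input intensity never exceeds that of the \emph{myopic policy}. Under the same assumptions, this paper replaces that ceiling by explicit state-dependent lower and upper bounds. The bounds are determined by the slopes of the output rate against the clogging state, and they coincide when these two quantities are linearly related. The optimal intensity is shown to be strictly below the myopic one, and monotone whenever the slopes are. For non-decreasing output rates, the worst-case loss of the myopic policy is found exactly. Two-sided bounds are also proved for networks of cells with monotone transfer rates. Finally, for a cable whose state is observed by the decoder, the value of CSI at the encoder is quantified over all continuous-time codes. Unless the cable is linear, a small CSI delay $\tau$ reduces the capacity by $\Theta(\tau)$. For smooth cables that hold $n$ electrons and whose slope has negative derivative, the limiting optimal signaling is determined. On these cables the myopic policy loses a constant, whereas removing the encoder's CSI costs only $(K+o(1))/n$, with $K>0$ explicit.
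\end{abstract}

\section{Introduction}
Some bacteria assemble into filaments that conduct electrons over centimeters, from an electron donor at one end to an electron acceptor at the other \cite{Pfeffer}. A modulated electron supply can therefore carry a message along the filament. The same electrons also feed the cells, and a cable whose cells are saturated accepts few new ones. Every transmitted electron thus degrades the channel for those that follow.

In this paper, we ask by how much the encoder should hold back on this account. We adopt the model of Michelusi and Mitra \cite{MM}, in which the cable is a birth--death queue with clogging state $A(s)$ and output rate $\mu(s)$. By discretizing time, they obtained an achievable rate $C^*$ under full CSI as the value of a Markov decision process (MDP). Their main theorem \cite[Theorem 1]{MM} states that the optimal mean intensity satisfies $\bl^*(s)\le\lmp$, where the myopic intensity $\lmp$ maximizes the instantaneous information rate. This bound is the same for every cable and every state. It does not say how far below $\lmp$ the optimum lies, or how much is gained there. The case of partial CSI is posed in \cite{MM} as a topic for further research.

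Our main contribution, Theorem~\ref{thm:main}, is the two-sided bound
\[
\Lambda(\underline\sigma(s))\le\bl^*(s)\le\Lambda(\overline\sigma(s)),
\]
which holds under the assumptions of \cite{MM}. Here $\underline\sigma(s)$ and $\overline\sigma(s)$ are the extreme slopes of $\mu$ against $-A$ across state $s$, and $\Lambda$ is an explicit non-decreasing function with $\Lambda(\infty)=\lmp$. Both bounds are attained for every finite positive slope. We also show that $\bl^*(s)<\lmp$ in every state that accepts electrons, and that $\bl^*$ is monotone if the slopes are. Theorem~\ref{thm:gain} gives corresponding bounds on the gain over the myopic policy. Theorem~\ref{thm:net} bounds the optimal intensity in networks of cells with monotone transfer rates, without collapsing them into a single queue.

We then turn to limited CSI at the encoder, always assuming that the decoder observes the state. Theorem~\ref{thm:delay} shows that any delay in the encoder's CSI lowers the capacity, unless $\mu$ is proportional to $1-A$. Theorem~\ref{thm:long} treats long smooth cables whose slope has negative derivative. It gives the limit of $\bl^*$ and the exact $1/n$ terms of the capacities with and without CSI at the encoder. On such cables, almost all of the gain over the myopic policy comes from a lower constant intensity, and very little from adaptation.

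The capacity of the static Poisson channel is due to Kabanov \cite{Kabanov} and Davis \cite{Davis}; see also \cite{Wyner}. Our converses start from their filtering argument, which was applied to queues in \cite{SV}. The analysis in \cite{MM} rests on the feedback capacity of Markov channels \cite{Chen}, and is reviewed in \cite{Survey}. We know of no later sharpening of its main theorem. The closest work is that of Thomas and Eckford \cite{TE} on independent ligand receptors, which corresponds to $A(s)=1-s/n$ and $\mu(s)\propto s$. They showed that i.i.d.\ inputs achieve the feedback capacity in this case, and observed numerically that this fails for two cooperative receptors. Such a failure does not by itself show that feedback is useful, since inputs with memory can sometimes reproduce the optimal output law without feedback \cite{POST,ZCW}. Our converses therefore cover arbitrary codes.

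The MDP is also a dynamic pricing problem. Monotonicity of optimal prices is classical for multi-server queues and loss systems \cite{Low,PT}, where arrivals are not progressively clogged. Static and dynamic prices are compared, in other queueing models, in \cite{PT,KR,BE}. Our structural results use a discrete maximum principle. For networks, it is combined with the basic coupling of misanthrope processes \cite{Cocozza}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:cap} states the results. Section~\ref{sec:num} evaluates them on two examples, and Section~\ref{sec:concl} concludes. All proofs are deferred to the appendices.

\section{System model}
\label{sec:model}

\subsection{Bacterial cable model}
The state $S(t)\in\{0,\dots,n\}$ counts the electrons in the cable, and $S(0)=0$. The encoder selects an intensity $\lambda(t)\in\mathcal I=[\lmin,\lmax]$, where $0<\lmin<\lmax$. The state increases by one at rate $A(S(t))\lambda(t)$ and decreases by one at rate $\mu(S(t))$. The following is \cite[Assumption 1]{MM}, with $n=S_{\max}$.

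\begin{ass}
\label{ass1}
$A$ is non-increasing, $A(0)=1$, $A(n)=0$, and $A(s)>0$ for $s<n$. Moreover, $\mu(0)=0$ and $\mu(s)>0$ for $s>0$.
\end{ass}

\subsection{Codes and stationary policies}
A message $W$, uniform on $\{1,\dots,M\}$, is sent during $[0,T]$. The decoder observes the whole path of $S$, which determines the output electron process. With \emph{CSI delay} $\tau\in[0,\infty]$, the intensity $\lambda(t)$ is a measurable function of $t$, $W$ and $\{S(u):u<t-\tau\}$. The capacity $C(\tau)$ is the supremum of the rates $(\ln M)/T$ achievable with vanishing average error probability as $T\to\infty$. Thus $C(0)$ is the full-CSI capacity, and $C(\infty)$ is the capacity without CSI at the encoder. All rates are in nats.

Let $\rho=\lmin/\lmax$ and
\begin{align}
\lmp=\frac{\lmax}{e}\rho^{-\frac{\rho}{1-\rho}},\qquad
\kappa=\frac{\lmin}{1-\rho}\ln\frac1\rho,\qquad
\phi(x)=x\ln\frac{e\lmp}{x}-\kappa .
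\end{align}
The function $\phi$ is strictly concave, vanishes at $\lmin$ and $\lmax$, and peaks at $\lmp$. An input with values in $\{\lmin,\lmax\}$ and mean $x$ has information rate $A(s)\phi(x)$ in state $s$ \cite{MM}. A \emph{policy} $\bl$ assigns a mean $\bl(s)\in\mathcal I$ to each state. Its steady-state distribution and rate are
\begin{align}
\label{rate}
\pi_{\bl}(s)\propto\prod_{j=0}^{s-1}\frac{A(j)\bl(j)}{\mu(j+1)},\qquad
R(\bl)=\sum_s\pi_{\bl}(s)A(s)\phi(\bl(s)).
\end{align}
We write $\E_{\bl}$ for expectation under $\pi_{\bl}$, and $R(x)$ for the rate of the constant policy $x$. Finally, $C^*=\max_{\bl}R(\bl)$ and $C_{MP}=R(\lmp)$. The value $\bl(n)$ does not affect (\ref{rate}), so statements about the optimal policy $\bl^*$ refer to the states $s<n$.

\section{Capacity analysis}
\label{sec:cap}
Suppose that each accepted electron is charged a price $d$. The best net rate is
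\[
H(d)=\max_{x\in\mathcal I}\{\phi(x)-xd\}.
\]
The maximizer $\xi(d)$ is the point of $\mathcal I$ nearest to $\lmp e^{-d}$, and $H'=-\xi<0$. Let $\ell(x,y)=x\ln(x/y)-x+y\ge0$. Since $\phi(x)=\phi(y)+\phi'(y)(x-y)-\ell(x,y)$, we have
\begin{align}
\label{fenchel}
\phi(x)-xd\le H(d)-\ell(x,\xi(d)),\qquad x\in\mathcal I .
\end{align}
If $\lmp e^{-d}\in\mathcal I$, then (\ref{fenchel}) is an equality and $H(d)=\xi(d)-\kappa$.

We begin by linking the MDP to the continuous-time channel. The achievability of $C^*$ is due to \cite{MM}, and the remaining claims follow by standard methods. Throughout, terms with a vanishing coefficient $A$ or $\mu$ are dropped.

\begin{propos}
\label{prop}
Under Assumption~\ref{ass1}, there are prices $d_0,\dots,d_{n-1}$ such that
\begin{align}
\label{bellman}
A(s)H(d_s)+\mu(s)d_{s-1}=C^*,\qquad 0\le s\le n,
\end{align}
and the unique optimal policy is $\bl^*(s)=\xi(d_s)$. Moreover, $C(0)=C^*$, $C(\tau)\ge C^*-O(\tau)$ as $\tau\to0$, and $C(\infty)\ge R(x)$ for all $x\in\mathcal I$.
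\end{propos}
\begin{IEEEproof}
Given in Appendix A.
\end{IEEEproof}

An additional electron lowers the acceptance $A$, but it may also speed up the output $\mu$. We measure the second effect against the first by the \emph{slopes}
\begin{align}
\sigma_{ij}=\frac{\mu(j)-\mu(i)}{A(i)-A(j)}\in[-\infty,\infty],\qquad 0\le i<j\le n .
\end{align}
Ratios of the form $0/0$ are always omitted. We call $\sigma_{s,s+1}$ a \emph{local slope}, and we set
\[
\underline\sigma(s)=\min_{i\le s<j}\sigma_{ij},\qquad
\overline\sigma(s)=\max_{i\le s<j}\sigma_{ij}.
\]
The cable is \emph{linear}, with slope $\sigma>0$, if $\mu(s)=\sigma(1-A(s))$ for all $s$.

To convert slopes into intensities, let $\psi(d)=H(d)/d$ for $d>0$, and let $d_{\max}=\ln(\lmp/\lmin)$. Since $\psi'(d)=-\phi(\xi(d))/d^2$, the function $\psi$ decreases strictly from $\infty$ to $-\lmin$ on $(0,d_{\max}]$, and is constant afterwards. Hence, for $-\lmin<\sigma<\infty$, the equation
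\begin{align}
\label{Lambda}
x-\kappa=\sigma\ln(\lmp/x)
\end{align}
has exactly one root in $(\lmin,\lmp)$, which we denote by $\Lambda(\sigma)$. We put $\Lambda(\infty)=\lmp$, and $\Lambda(\sigma)=\lmin$ for $\sigma\le-\lmin$. Then $\Lambda$ is continuous and non-decreasing, $\Lambda(0)=\kappa$, and
\begin{align}
\label{xipsi}
\xi(d)=\Lambda(\psi(d)),\qquad d>0 .
\end{align}
We can now state the main result.

\begin{thm}
\label{thm:main}
Let Assumption~\ref{ass1} hold.
\begin{enumerate}
\item For every $s<n$, we have $\bl^*(s)<\lmp$ and
\begin{align}
\label{main}
\Lambda(\underline\sigma(s))\le\bl^*(s)\le\Lambda(\overline\sigma(s)).
\end{align}
\item If the local slopes are non-increasing (non-decreasing) in $s$, then so is $\bl^*$.
\item The policy $\bl^*$ is constant if and only if the cable is linear. In that case, both inequalities in (\ref{main}) are equalities.
\end{enumerate}
\end{thm}
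\begin{IEEEproof}
Given in Appendix B.
\end{IEEEproof}

Replacing $\overline\sigma(s)$ by $\infty$ in (\ref{main}) recovers \cite[Theorem 1]{MM}. Linear cables exist for every $\sigma\in(0,\infty)$, so the value $\Lambda(\sigma)$ cannot be improved in either bound at any such slope. Part 2 shows that the encoder need not slow down as the cable fills. With increasing local slopes, it does the opposite.

\subsection{Gain over the myopic policy}
The slopes also control the cost of signaling at $\lmp$. For $-\lmin\le\sigma<\infty$, define
\begin{align}
G(\sigma)=\frac{\lmp+\sigma}{\lmp-\kappa}\,\ln\frac{\lmp}{\Lambda(\sigma)} .
\end{align}

\begin{thm}
\label{thm:gain}
Consider cables satisfying Assumption~\ref{ass1}, and let $-\lmin\le\sigma<\infty$.
\begin{enumerate}
\item If all local slopes are at least $\sigma$, then $C^*\le G(\sigma)C_{MP}$. If all are at most $\sigma$, then $C^*\ge R(\Lambda(\sigma))\ge G(\sigma)C_{MP}$.
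\item Over all cables with non-decreasing $\mu$,
\[
\sup\frac{C^*}{C_{MP}}=G(0)=\frac{\ln(\lmp/\kappa)}{1-\kappa/\lmp}.
\]
\item For every $\sigma'<-\lmin$, the ratio $C^*/C_{MP}$ is unbounded over the cables whose local slopes are at least $\sigma'$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Given in Appendix C.
\end{IEEEproof}

\subsection{Networks of cells}
\label{sec:net}
The single queue ignores where the electrons are. We now resolve $N$ cells, connected in a line or in any other pattern, as in a biofilm. The state is $s=(s_1,\dots,s_N)$ with $0\le s_k\le n_k$ and $n_k\geq1$, and $e_k$ is the $k$th unit vector. Electrons enter cell $1$ at rate $A(s_1)\lambda(t)$, hop from cell $k$ to cell $m\ne k$ at rate $q_{km}(s_k,s_m)$, and exit the network from cell $k$ at rate $\mu_k(s_k)$. Codes, policies and $C^*$ are defined as before, using the full state and its steady-state distribution.

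\begin{ass}
\label{ass2}
$A$ is as in Assumption~\ref{ass1}, with $n=n_1$. The rates $q_{km}$ and $\mu_k$ are non-decreasing in $s_k$ and vanish at $s_k=0$. The rate $q_{km}$ is non-increasing in $s_m$ and vanishes at $s_m=n_m$. The chain is irreducible, and every state can be emptied by hops and exits.
\end{ass}

Let $J(s)=\mu_1(s_1)+\sum_{m\ne1}[q_{1m}(s_1,s_m)-q_{m1}(s_m,s_1)]$ be the net outflow of the first cell, and let
\[
\sigma_{\rm net}=\max_{s:\,s_1<n_1}\frac{J(s+e_1)-J(s)}{A(s_1)-A(s_1+1)}\in[0,\infty].
\]

\begin{thm}
\label{thm:net}
Under Assumption~\ref{ass2}, $C(0)=C^*$. In every state with $s_1<n_1$, the optimal intensity is unique, is strictly smaller than $\lmp$, and satisfies
\[
\kappa\le\bl^*(s)\le\Lambda(\sigma_{\rm net}).
\]
\end{thm}
\begin{IEEEproof}
Given in Appendix D.
\end{IEEEproof}

The number of states is exponential in $N$, but these bounds involve only the first cell and its links.

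\subsection{Delayed CSI at the encoder}
We return to the single queue. By Theorem~\ref{thm:main}, the optimal intensity of a non-linear cable changes at the instant of some departure. An encoder with delayed CSI cannot follow that change, and no correlation within its codewords can compensate.

\begin{thm}
\label{thm:delay}
Let Assumption~\ref{ass1} hold. If the cable is linear, then $C(\tau)=C^*$ for all $\tau\in[0,\infty]$. Otherwise, there are $c_1,c_2>0$, depending on the cable and on $\mathcal I$, such that
\[
c_1\min\{\tau,1\}\le C^*-C(\tau)\le c_2\min\{\tau,1\},\qquad \tau\in[0,\infty].
\]
\end{thm}
\begin{IEEEproof}
Given in Appendix E.
\end{IEEEproof}

The first statement contains the case treated in \cite{TE}.

\subsection{Long cables}
We finally let $n\to\infty$, keeping $\mathcal I$ and the shape of the cable fixed.

\begin{ass}
\label{ass3}
$A(s)=a(s/n)$ and $\mu(s)=b(s/n)$, where $a,b\in C^3[0,1]$, $a(0)=1$ and $a(1)=b(0)=0$. On $[0,1]$, we have $a'<0<b'$, and the slope $\sigma(z)=-b'(z)/a'(z)$ satisfies $\sigma'<0$.
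\end{ass}

The function $b(z)-a(z)\Lambda(\sigma(z))$ is strictly increasing and changes sign. Let $z_*\in(0,1)$ be its root, and define
\begin{gather*}
x_*=\Lambda(\sigma(z_*)),\qquad d_*=\ln(\lmp/x_*),\qquad \bar C=a(z_*)\phi(x_*),\qquad \theta=b(z_*),\\
\gamma=b'(z_*)-x_*a'(z_*),\qquad \omega=d_*a'(z_*)\sigma'(z_*),\qquad g=\sqrt{\gamma^2+\omega\theta}-\gamma .
\end{gather*}
All of these constants are positive.

\begin{thm}
\label{thm:long}
Under Assumption~\ref{ass3}, as $n\to\infty$,
\begin{align}
\label{expansions}
C^*=\bar C-\frac gn+o\Big(\frac1n\Big),\qquad
C(\infty)=\bar C-\frac{\omega\theta}{2\gamma n}+O(n^{-3/2}).
\end{align}
Hence $n(C^*-C(\infty))\to g^2/(2\gamma)$. In contrast, $\limsup C_{MP}<\bar C$. Moreover, $\max_{s<n}|\bl^*(s)-X(s/n)|\to0$, where $X(z)$ is the unique positive root of
\begin{align}
\label{profile}
a(z)(x-\kappa)+b(z)\ln(\lmp/x)=\bar C
\end{align}
that satisfies $(x-x_*)(z-z_*)\le0$.
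\end{thm}
\begin{IEEEproof}
Given in Appendix F.
\end{IEEEproof}

The optimal policy thus remains state-dependent in the limit. This dependence is worth little, because the cable stays close to $nz_*$.

\section{Numerical Results}
\label{sec:num}
We choose $\lmin=1$ and $\lmax=10$, so that $\lmp\approx4.75$, $\kappa\approx2.56$ and $G(0)\approx1.34$. On any cable with non-decreasing $\mu$, the optimal policy therefore gains less than $35\%$ over the myopic one.

The cooperative receptors of \cite{TE} correspond to $n=2$, $A=(1,1,0)$ and $\mu=(0,20,20)$. Theorem~\ref{thm:main} gives $\bl^*(1)\le\Lambda(20)\le\bl^*(0)$, with $\Lambda(20)\approx4.35$. The optimum computed numerically in \cite{TE} corresponds to $\bl^*(1)\approx4.28$ and $\bl^*(0)\approx4.66$.

Next, take the most strongly clogged cable considered in \cite{MM}: $n=1000$, $A(s)=1-s/n$, and $\mu(s)=0.6+0.8s/n$ for $s\ge1$. Its slopes are $\sigma_{0j}=0.8+600/j$, and $\sigma_{ij}=0.8$ for $i\ge1$. Hence $\bl^*$ is non-increasing and
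\[
\Lambda(0.8)\le\bl^*(s)\le\Lambda\Big(0.8+\frac{600}{s+1}\Big).
\]
For $s\ge499$ this gives $2.94\le\bl^*(s)\le3.30$, compared with the earlier ceiling of $4.75$.

On this cable, $\mu(s)+0.8A(s)$ equals $1.4$ for $s\geq1$ and $0.8$ for $s=0$. With $d=\ln(\lmp/\Lambda(0.8))$, (\ref{support}) in Appendix C gives $C^*\le1.4d$ and $R(\Lambda(0.8))=(1.4-0.6\pi(0))d$, where $\pi$ is the steady-state distribution. Any constant policy $x\ge2.94$ has $\pi(s+1)\ge2\pi(s)$ for $s<350$, so $\pi(0)\le2^{-350}$. It follows that $C^*\approx0.671$, $C_{MP}\approx0.553$, and
\[
C(\infty)\ge(1-10^{-100})\,C^* .
\]
In \cite{MM}, the gain over the myopic policy on this cable is attributed to CSI. At the intensities chosen here, virtually all of it is available to an encoder that has none.

\section{Conclusions}
\label{sec:concl}
We have shown that the optimal signaling over a bacterial cable is governed by the slopes of the output rate against the clogging state. The slopes bound the optimal intensity from both sides, bound the loss of the myopic policy, and decide whether the encoder benefits from CSI. The exact value of $C(\tau)$ for a fixed non-linear cable and $\tau>0$ remains open. We have not treated decoders without CSI, cell death, or the interference and explicit ATP dynamics discussed in \cite{Survey}.

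\section*{Appendix A: Proof of Proposition \ref{prop}}
We write the proof so that it also covers the networks of Section~\ref{sec:net}, with $A(s)=A(s_1)$. Let $s^+$ be the state reached from $s$ when an electron enters, and let $\mathcal L$ be the generator of all other transitions. For a function $v$ of the state, set
\[
d_s=v(s)-v(s^+),\qquad B_v(s)=A(s)H(d_s)+\mathcal Lv(s).
\]
For the single queue, $\mathcal Lv(s)=\mu(s)d_{s-1}$. Under intensity $x$, the full generator is $\mathcal Q_xv(s)=\mathcal Lv(s)-A(s)xd_s$. By (\ref{fenchel}),
\begin{align}
\label{pointwise}
A(s)\phi(x)+\mathcal Q_xv(s)\le B_v(s)-A(s)\ell(x,\xi(d_s)).
\end{align}

\emph{1) Policies.} The generator term has zero mean in steady state. Thus, for all $v$ and $\bl$,
\begin{align}
\label{dual}
R(\bl)\le\E_{\bl}\big[B_v(S)-A(S)\ell(\bl(S),\xi(d_S))\big].
\end{align}
Equality holds if $\bl(s)=\xi(d_s)$ for all $s$, and also if $\lmp e^{-d_s}\in\mathcal I$ for all $s$.

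A finite-state MDP with compact action sets and continuous data, irreducible under every stationary policy, has a solution to its average-reward optimality equation (\cite[Section 8.4]{Puterman}, after uniformization). Here this means that $B_v$ is constant for some $v$. By (\ref{dual}), the constant is $C^*$, and a policy is optimal exactly when it equals $\xi(d_s)$ wherever $A(s)>0$. This proves (\ref{bellman}) and the uniqueness.

\emph{2) Converse.} Fix a code. Let $\lambda^w(t)$ be the intensity that message $w$ produces along the observed path, and let $t_1,t_2,\dots$ be the arrival times. Up to a factor independent of $w$, the likelihood of the path on $[0,t)$ is \cite[Chapter VI]{Bremaud}
\begin{align}
\label{lik}
L_w(t)=\prod_{t_i<t}\lambda^w(t_i)\,\exp\Big(-\int_0^tA(S(u))\lambda^w(u)\,\dd u\Big).
\end{align}
The posterior mean of $\lambda(t)$ is $\hat\lambda(t)=\sum_w\lambda^w(t)L_w(t)/\sum_wL_w(t)$. Comparing jumps and derivatives shows that $\bar L=M^{-1}\sum_wL_w$ also has the form (\ref{lik}), with $\hat\lambda$ in place of $\lambda^w$. Hence
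\[
I(W;S)=\E\ln\frac{L_W(T)}{\bar L(T)}
=\E\int_0^T\!A(S)\ell(\lambda,\hat\lambda)\,\dd t
=\E\int_0^T\!A(S)\big[\phi(\hat\lambda)-\phi(\lambda)\big]\dd t .
\]
We drop $\phi(\lambda)\ge0$ and apply (\ref{pointwise}) with $x=\hat\lambda(t)$. Since $\mathcal Q_x$ is affine in $x$, Dynkin's formula gives $\E\int_0^T\mathcal Q_{\hat\lambda}v(S)\,\dd t=\E v(S(T))-v(0)$. Thus, for every $v$,
\begin{align}
\label{converse}
I(W;S)\le\E\int_0^T\big[B_v(S)-A(S)\ell(\hat\lambda,\xi(d_S))\big]\dd t+\max v-\min v .
\end{align}
Taking $B_v\equiv C^*$ and using Fano's inequality, we get $C(\tau)\le C^*$ for all $\tau$.

\emph{3) Achievability.} We use the binary scheme of \cite{MM} with CSI delayed by one slot. Fix a policy $\bl$ and a slot length $\Delta$, and let $S_k=S(k\Delta)$, $S_{-1}=0$. Draw codeword symbols $\Theta_k(w)$ independently and uniformly from $[0,1]$. During $(k\Delta,(k+1)\Delta]$, the input is $\lambda_k=\lmax$ if
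\[
\Theta_k(W)\le\frac{\bl(S_{k-1})-\lmin}{\lmax-\lmin},
\]
and $\lambda_k=\lmin$ otherwise. This is admissible with delay $\Delta$, and needs no CSI if $\bl$ is constant.

The information density between the codeword and the samples is
\[
\sum_k\ln\frac{\mathbb P(S_{k+1}\mid S_k,\lambda_k)}{\mathbb P(S_{k+1}\mid S_k,S_{k-1})},
\]
an additive functional of a finite ergodic Markov chain. By the ergodic theorem and Shannon's random coding bound \cite{Shannon}, all rates below the steady-state value of $\Delta^{-1}I(\lambda_k;S_{k+1}\mid S_k,S_{k-1})$ are achievable.

We have $\mathbb P(S_k\ne S_{k-1})=O(\Delta)$. The stationary law of $S_k$ therefore solves the continuous-time balance equations of $\bl$ up to $O(\Delta)$, and by irreducibility it equals $\pi_{\bl}+O(\Delta)$. Given $S_{k-1}=S_k=s$, each value of $S_{k+1}$ contributes a non-negative amount to the mutual information, by the log-sum inequality. If $A(s)>0$, the value $s^+$ has probability $A(s)\lambda_k\Delta+O(\Delta^2)$, so it contributes $\Delta A(s)\phi(\bl(s))+O(\Delta^2)$. The rate is thus at least $R(\bl)-O(\Delta)$. Choosing $\Delta=\tau$, or letting $\Delta\to0$, gives the remaining claims.

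\section*{Appendix B: Proof of Theorem \ref{thm:main}}
Fix $s<n$ and a number $d\ge d_s$. Let $\{i,\dots,j-1\}$ be the largest interval containing $s$ on which $d_r\le d$.

At the left end, $H(d_i)\ge H(d)$, and either $i=0$ or $d_{i-1}>d$. At the right end, $d_{j-1}\le d$, and either $j=n$ or $H(d_j)<H(d)$. Hence (\ref{bellman}), in states $i$ and $j$, gives
\[
A(i)H(d)+\mu(i)d\;\le\;C^*\;\le\;A(j)H(d)+\mu(j)d .
\]
The first inequality is strict if $i>0$, and the second is strict if $j<n$. Therefore
\begin{align}
\label{chord}
[A(i)-A(j)]H(d)\le[\mu(j)-\mu(i)]d,\quad\text{strictly unless }(i,j)=(0,n).
\end{align}
For the largest interval containing $s$ on which $d_r\ge d_s$, the same argument gives (\ref{chord}) with $d=d_s$ and the inequality reversed.

\emph{Part 1.} Suppose that $d_s\le0$, and take $d=0$ in (\ref{chord}). The right side is zero. Since $H(0)>0$, the left side is non-negative, and it is positive if $(i,j)=(0,n)$. Both cases contradict (\ref{chord}). Thus $d_s>0$, so $\bl^*(s)<\lmp$.

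Now take $d=d_s$. If $A(i)>A(j)$, then (\ref{chord}) gives $\psi(d_s)\le\sigma_{ij}$. If $A(i)=A(j)$, then (\ref{chord}) is strict, so $\sigma_{ij}=\infty$ and the same bound holds. The reversed inequality likewise gives $\psi(d_s)\ge\sigma_{ij}$ for its own interval. Thus $\underline\sigma(s)\le\psi(d_s)\le\overline\sigma(s)$, and (\ref{xipsi}) yields (\ref{main}).

\emph{Part 2.} The numerator and denominator of $\sigma_{ij}$ are the sums of those of the local slopes $\sigma_{r,r+1}$, $i\le r<j$. Hence $\sigma_{ij}$ lies between the smallest and the largest of these.

Suppose that $\bl^*(s)<\bl^*(t)$, so that $d_s>d_t$ and $\psi(d_s)<\psi(d_t)$. Consider the largest interval around $s$ on which $d_r\ge d_s$, and the largest interval around $t$ on which $d_r\le d_t$. They are disjoint. By the proof of Part 1, the first contains a local slope at most $\psi(d_s)$, and the second contains one at least $\psi(d_t)$. If the local slopes are non-increasing, this forces $t<s$. If they are non-decreasing, it forces $s<t$.

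\emph{Part 3.} In a linear cable all slopes are equal, so the bounds in (\ref{main}) coincide and do not depend on $s$. Conversely, let $\bl^*$ be constant. Since $H(d_0)=C^*>0$, we have $0<d_0<d_{\max}$, so $\xi$ takes the value $\xi(d_0)$ only at $d_0$. Hence $d_s=d_0$ for all $s$, and (\ref{bellman}) becomes $\mu(s)=\psi(d_0)(1-A(s))$.

\section*{Appendix C: Proof of Theorem \ref{thm:gain}}
\emph{Part 1.} Let $d=\ln(\lmp/\Lambda(\sigma))>0$ and $f=\mu+\sigma A$. Then $H(d)=\sigma d$, so $\phi(x)\le d(x+\sigma)$ on $\mathcal I$, with equality at $x=\Lambda(\sigma)$. Flow balance gives $\E_{\bl}[A\bl]=\E_{\bl}[\mu]$. Hence
\begin{align}
\label{support}
R(\bl)\le d\,\E_{\bl}[f],\quad\text{with equality for }\bl\equiv\Lambda(\sigma).
\end{align}
Flow balance also gives $d\,\E_{\lmp}[f]=d(\lmp+\sigma)\E_{\lmp}[A]=G(\sigma)C_{MP}$.

If $\bl\le\lmp$, then $\pi_{\bl}/\pi_{\lmp}$ is non-increasing by (\ref{rate}), so $\pi_{\bl}$ is stochastically smaller than $\pi_{\lmp}$. When all local slopes are at least $\sigma$, the function $f$ is non-decreasing. Theorem~\ref{thm:main} then gives $C^*\le d\,\E_{\bl^*}[f]\le d\,\E_{\lmp}[f]$. When all are at most $\sigma$, the function $f$ is non-increasing, and $R(\Lambda(\sigma))=d\,\E_{\Lambda(\sigma)}[f]\ge d\,\E_{\lmp}[f]$.

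\emph{Part 2.} The upper bound is Part 1 with $\sigma=0$. By Part 1, a linear cable of slope $\sigma$ has $C^*/C_{MP}=G(\sigma)$, which tends to $G(0)$ as $\sigma\downarrow0$.

\emph{Part 3.} Choose $\lmin<x<c<\min\{\lmp,-\sigma'\}$. Let $A(s)=1-s/n$, and $\mu(s)=cA(s-1)$ for $s\ge1$. The first local slope is $cn$ and the others equal $-c$. Under a constant policy $y$, we have $\pi(s)\propto(y/c)^s$. Thus, as $n\to\infty$, $C_{MP}=O(1/n)$, whereas $C^*\ge R(x)\to\phi(x)>0$.

\section*{Appendix D: Proof of Theorem \ref{thm:net}}
Appendix A gives $C(0)=C^*$ and a function $v$ with $B_v\equiv C^*$. For each pair $(s,k)$ with $s_k<n_k$, let $D_k(s)=v(s)-v(s+e_k)$. The unique optimal intensity is $\xi(D_1(s))$.

Couple a lower copy in state $s$ with an upper copy in state $s+e_k$. Each hop or exit occurs in both copies at the smaller of its two rates, and leads to a pair $(s',k)$. By Assumption~\ref{ass2}, the remaining \emph{excess} transitions are the following:
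\begin{itemize}
\item a hop $k\to m$ in the upper copy, at rate $q_{km}(s_k+1,s_m)-q_{km}(s_k,s_m)$, which leads to $(s,m)$;
\item a hop $m\to k$ in the lower copy, at rate $q_{mk}(s_m,s_k)-q_{mk}(s_m,s_k+1)$, which leads to $(s-e_m+e_k,m)$;
\item an exit from cell $k$ in the upper copy, at rate $\nu=\mu_k(s_k+1)-\mu_k(s_k)$, which merges the copies.
\end{itemize}
Let $c(s',m)\ge0$ be the total rate from $(s,k)$ to $(s',m)$. The identity $B_v(s)-B_v(s+e_k)=0$ reads
\begin{align}
\label{coupled}
\alpha+\sum_{(s',m)}c(s',m)\big[D_m(s')-D_k(s)\big]-\nu D_k(s)=0,
\end{align}
where
\[
\alpha=\begin{cases}
A(s_1)H(D_1(s))-A(s_1+1)H(D_1(s+e_1)),&k=1,\\
A(s_1)\big[H(D_1(s))-H(D_1(s+e_k))\big],&k\ne1.
\end{cases}
\]
For $k\ne1$ and $s_1<n_1$, we also have
\begin{align}
\label{square}
D_1(s+e_k)-D_1(s)=D_k(s+e_1)-D_k(s).
\end{align}

\emph{1) All $D_k(s)$ are non-negative.} Suppose that their minimum $d$ is negative, so that $H(d)>0$. At a minimizing pair, $\alpha\ge0$. For $k\ne1$ this follows from (\ref{square}), and for $k=1$ from $\alpha\ge[A(s_1)-A(s_1+1)]H(d)$. All terms of (\ref{coupled}) are then non-negative, so they all vanish. Thus $\nu=0$ at every minimizing pair, and all coupled transitions from such a pair lead to minimizing pairs. The copies can therefore never merge. But they must merge along a sequence of hops and exits that empties the upper copy, a contradiction.

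\emph{2) Lower bound.} Let $d$ be the maximum of the $D_k(s)$, and suppose that $H(d)<0$, so that $d>0$. At a maximizing pair, all terms of (\ref{coupled}) are non-positive, and the same contradiction follows. Hence $H(d)\ge0=H(\ln(\lmp/\kappa))$. This gives $D_1(s)\le\ln(\lmp/\kappa)$, and so $\bl^*(s)\ge\kappa$.

\emph{3) Upper bound.} Let $d=\min_sD_1(s)\ge0$, and choose a minimizer $s$ with the largest $s_1$. In (\ref{coupled}) with $k=1$, the common transitions contribute non-negative terms. The excess transitions have total rate $J(s+e_1)-J(s)$. By step 1, each contributes at least $-d$ times its rate. Finally, $\alpha\ge[A(s_1)-A(s_1+1)]H(d)$, and by the choice of $s$ this is strict if $s_1+1<n_1$. Therefore
\[
[A(s_1)-A(s_1+1)]H(d)\le[J(s+e_1)-J(s)]\,d .
\]
The inequality is strict unless $s_1+1=n_1$, in which case $A(s_1)-A(s_1+1)>0$. As in Appendix B, this excludes $d=0$ and gives $\psi(d)\le\sigma_{\rm net}$. Every optimal intensity is at most $\xi(d)=\Lambda(\psi(d))$, which is smaller than $\lmp$ and at most $\Lambda(\sigma_{\rm net})$.

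\section*{Appendix E: Proof of Theorem \ref{thm:delay}}
For a linear cable, $\bl^*$ is constant, so Proposition~\ref{prop} gives $C^*\le C(\infty)\le C(\tau)\le C^*$. For any cable, the bound with $c_2$ follows from Proposition~\ref{prop} and $C(\tau)\ge0$.

Now let the cable be non-linear, and let $\tau>0$. By Theorem~\ref{thm:main}, there is a state $1\le s<n$ with $\eta=|\ln(\bl^*(s)/\bl^*(s-1))|>0$. Put
\[
h=\min\{\tau,1,\eta/(4\lmax)\},\qquad r=\lmax+\max_j\mu(j).
\]
Consider any code with delay $\tau$, and a time $t\ge2$. All permitted jump rates are bounded above and away from zero. From any state, the queue can thus move directly to $s$ and stay there during one time unit, with probability bounded below. Hence $\mathbb P(S(t-h)=s)\ge p$, where $p>0$ does not depend on $t$, $h$ or the code.

Condition on a path up to time $t-h$ that ends in $s$. Since $h\le\tau$, this path determines $\lambda^w(t)$ for every $w$. Let $y$ be the mean of these values under the posterior at time $t-h$. If no electron arrives in $(t-h,t]$, each likelihood (\ref{lik}) is multiplied by a factor in $[e^{-\lmax h},1]$. In that case,
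\[
|\ln(\hat\lambda(t)/y)|\le\lmax h\le\eta/4 .
\]
Consider two events without arrivals. With conditional probability at least $e^{-r}$, no jump occurs, and $S(t)=s$. With conditional probability at least $\mu(s)he^{-r}$, the only jump is one departure, and $S(t)=s-1$.

The number $\ln y$ is at distance at least $\eta/2$ from $\ln\bl^*(s)$ or from $\ln\bl^*(s-1)$. On the corresponding event, $|\ln(\hat\lambda(t)/\bl^*(S(t)))|\ge\eta/4$. Taylor's theorem in the variable $\ln(x'/x)$ gives $\ell(x,x')\ge\frac12\lmin\ln^2(x/x')$ for $x,x'\in\mathcal I$. Consequently,
\[
\E\big[A(S(t))\,\ell\big(\hat\lambda(t),\bl^*(S(t))\big)\big]
\ge p\,e^{-r}\min\{1,\mu(s)\}\,A(s)\,\frac{\lmin\eta^2}{32}\,h .
\]
The right side is at least $c_1\min\{\tau,1\}$ for some $c_1>0$. Inserting it in (\ref{converse}) with $B_v\equiv C^*$, and applying Fano's inequality, completes the proof.

\section*{Appendix F: Proof of Theorem \ref{thm:long}}
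Write $Z=S/n$, and let $\zeta$ denote $z-z_*$ or $Z-z_*$. Positive constants $c$ and the constants in $O(\cdot)$ do not depend on $n$, on time, or on the code. Define
\[
F(z,d)=a(z)H(d)+b(z)d,\qquad U(z)=\bar C-F(z,d_*).
\]
From $b(z_*)=a(z_*)x_*$ we get $U(z_*)=0$. From $H(d_*)=\sigma(z_*)d_*$ we get $U'(z)=d_*a'(z)[\sigma(z)-\sigma(z_*)]$. Hence
\begin{align}
\label{U}
U(z)=\tfrac12\omega\zeta^2+O(|\zeta|^3),\qquad U(z)\ge c\zeta^2\quad\text{on }[0,1].
\end{align}
For $v(s)=-d_*s$ we have $B_v(s)=\bar C-U(s/n)$, and (\ref{dual}) is an equality:
\begin{align}
\label{exact}
R(\bl)=\bar C-\E_{\bl}\big[U(Z)+a(Z)\ell(\bl(S),x_*)\big].
\end{align}
The function $U+a\,\ell(\lmp,x_*)$ is continuous and positive on $[0,1]$, so $\limsup C_{MP}<\bar C$.

\emph{1) Achievable rates.} Fix $u\ge0$ and use the policy $\bl=\xi(d_*+u\zeta)=x_*(1-u\zeta)+O(\zeta^2)$. Its drift $\beta=a\bl-b$ satisfies $\beta=-(\gamma+\theta u)\zeta+O(\zeta^2)$. Since $a\bl$ is non-increasing and $b'>0$, we also have $\zeta\beta\le-c\zeta^2$. The generator applied to $\zeta^2$ and to $\zeta^4$ has zero mean in steady state, which gives
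\[
\E\big[2\zeta\beta+(a\bl+b)/n\big]=0,\qquad
\E[\zeta^3\beta]=O\big(\E[\zeta^2]/n+n^{-3}\big).
\]
These yield, in turn, $\E\zeta^2=O(1/n)$, $\E\zeta^4=O(n^{-2})$ and $\E|\zeta|^3=O(n^{-3/2})$. The first identity then gives $\E\zeta^2=\theta/((\gamma+\theta u)n)+O(n^{-3/2})$. The bracket in (\ref{exact}) equals $\frac12(\omega+\theta u^2)\zeta^2+O(|\zeta|^3)$, so
\[
R(\bl)=\bar C-\frac{\theta(\omega+\theta u^2)}{2(\gamma+\theta u)n}+O(n^{-3/2}).
\]
For $u=0$ the policy is constant, and Proposition~\ref{prop} gives the lower bound on $C(\infty)$ in (\ref{expansions}). For $u=g/\theta$, the identity $\omega\theta=g^2+2\gamma g$ gives the lower bound on $C^*$.

\emph{2) Upper bound on $C^*$.} Fix $0<u<g/\theta$, so that $\omega-2\gamma u-\theta u^2>0$. Near $d_*$ we have $H(d)=\lmp e^{-d}-\kappa$. Thus, uniformly in $u'\in[0,u]$,
\[
F(z,d_*+u'\zeta)=\bar C-\tfrac12\big(\omega-2\gamma u'-\theta u'^2\big)\zeta^2+O(|\zeta|^3).
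\]
Let $\delta(z)=d_*+u\zeta\chi(\zeta)$, where $\chi$ is smooth, takes values in $[0,1]$, and equals $1$ near $0$. If the support of $\chi$ is small enough, the last display and (\ref{U}) give $F(z,\delta(z))\le\bar C-c\zeta^2$ on $[0,1]$. Choose $v$ with $v(s)-v(s+1)=\delta(s/n)$. For $z=s/n$,
\begin{align*}
B_v(s)&=F(z,\delta(z))-b(z)\delta'(z)/n+O(n^{-2})\\
&\le\bar C-\theta u/n-c\zeta^2+O\big(|\zeta|/n+n^{-2}\big)
\le\bar C-\theta u/n+O(n^{-2}).
\end{align*}
By (\ref{dual}), $C^*\le\max_sB_v(s)$. Letting $u\uparrow g/\theta$ proves the first expansion in (\ref{expansions}).

\emph{3) Upper bound on $C(\infty)$.} Let $\langle\cdot\rangle$ denote the time average over $[0,T]$. With $v(s)=-d_*s$, (\ref{converse}) gives
\begin{align}
\label{nocsi}
I(W;S)/T\le\bar C-\langle\E U(Z)\rangle+nd_*/T .
\end{align}
Given the message, $\lambda(t)$ is deterministic. It therefore suffices to bound $\langle\E U(Z)\rangle$ from below for an arbitrary deterministic waveform. Fix one, and let $y=\E Z(t)$, $\epsilon=Z(t)-y$ and $\beta_t=\lambda(t)a-b$. Note that $\beta_t'\le-c$. For almost all $t$, Dynkin's formula gives $n\dot y=\E\beta_t(Z)$ and
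\begin{align*}
n\tfrac{\dd}{\dd t}\E\epsilon^2&=2\E\big[\epsilon(\beta_t(Z)-\beta_t(y))\big]+\E[\lambda a(Z)+b(Z)]/n,\\
n\tfrac{\dd}{\dd t}\E\epsilon^4&=4\E\big[\epsilon^3(\beta_t(Z)-\E\beta_t(Z))\big]+O\big(\E[\epsilon^2]/n+n^{-3}\big).
\end{align*}
Both moments start at zero. The first right side is at most $-c\,\E\epsilon^2+O(1/n)$, so $\E\epsilon^2=O(1/n)$ at all times. It follows that $\E\beta_t(Z)-\beta_t(y)$ and $\E\epsilon^3$ are both $O(1/n)$. The second right side is then at most $-c\,\E\epsilon^4+O(n^{-2})$. Hence $\E\epsilon^4=O(n^{-2})$ and $\E|\epsilon|^3=O(n^{-3/2})$.

The scaled variance $V=n\E\epsilon^2$ is thus bounded. With $a$, $b$ and their derivatives evaluated at $y$, Taylor expansion gives
\[
n\dot y=\lambda a-b+O(1/n),\qquad
n\dot V=2(\lambda a'-b')V+\lambda a+b+O(n^{-1/2}).
\]
Choose $y_1\in(z_*,1)$ with $\lmax a(y_1)<b(y_1)$. For large $n$, $\dot y<0$ whenever $y\ge y_1$. Since $y(0)=0$, we have $y\le y_1$ at all times, so
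\[
\Psi=\frac{V}{a(y)^2}-\int_0^y\frac{\dd z}{a(z)^2}
\]
is bounded. Following a standard device of singular optimal control, we have chosen $\Psi$ so that the input cancels from its derivative:
\begin{align*}
n\dot\Psi&=\frac2{a^2}\Big[b-\Big(b'-\frac{a'b}{a}\Big)V\Big]+O(n^{-1/2})\\
&=\frac{2(\theta-\gamma V)}{a(z_*)^2}+O\big(|y-z_*|+n^{-1/2}\big).
\end{align*}
Averaging over time, we obtain
\[
\langle V\rangle=\theta/\gamma+O\big(\langle|y-z_*|\rangle+n^{-1/2}+n/T\big).
\]
Next, expanding $U$ around $y$ and using (\ref{U}),
\[
\E U(Z)\ge c(y-z_*)^2+\frac{\omega V}{2n}-O\big(|y-z_*|/n+n^{-3/2}\big).
\]
Since $c(y-z_*)^2-O(|y-z_*|/n)\ge-O(n^{-2})$, the last two displays give
\[
\langle\E U(Z)\rangle\ge\frac{\omega\theta}{2\gamma n}-O\big(n^{-3/2}+1/T\big).
\]
Inserting this in (\ref{nocsi}), letting $T\to\infty$ and applying Fano's inequality proves the second expansion in (\ref{expansions}). The limit of $n(C^*-C(\infty))$ is $\omega\theta/(2\gamma)-g=g^2/(2\gamma)$.

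\emph{4) Limit of the optimal policy.} Let $\Phi(z,x)$ be the left side of (\ref{profile}). It is convex in $x>0$, and $\Phi(z,x_*)=\bar C-U(z)$. For $z\ne z_*$, (\ref{profile}) therefore has at most one root on each side of $x_*$. For $z=z_*$, its only root is $x_*$, which is the strict minimizer of $\Phi(z_*,\cdot)$.

By Cauchy's mean value theorem, the local slopes are values of $\sigma(\cdot)$ at increasing points. Theorem~\ref{thm:main} then shows that $\bl^*$ is non-increasing, with values in $[\kappa,\lmp]$. Hence (\ref{bellman}) becomes
\begin{align}
\label{bellx}
a(s/n)\big(\bl^*(s)-\kappa\big)+b(s/n)\ln\frac{\lmp}{\bl^*(s-1)}=C^* .
\end{align}
Let $X_n(z)=\bl^*(\min\{\lfloor nz\rfloor,n-1\})$. By Helly's theorem, every subsequence has a further subsequence that converges pointwise to a non-increasing function $\tilde X$. Since $C^*\to\bar C$, (\ref{bellx}) gives $\Phi(z,\tilde X(z))=\bar C$ at $z=0$, at $z=1$, and at every continuity point of $\tilde X$.

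Continuity points are dense, so all one-sided limits of $\tilde X$ also solve (\ref{profile}). In particular, $\tilde X(z_*)=x_*$. By monotonicity, the one-sided limits and the two endpoint values satisfy $(x-x_*)(z-z_*)\le0$. Uniqueness of the root now shows that $X$ is well defined, and that $\tilde X=X$ is continuous. Thus $X_n\to X$ pointwise. The convergence is uniform, because the $X_n$ are monotone and $X$ is continuous on $[0,1]$.

\end{document}
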